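\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bH}{\mathbb H}
\newcommand{\bD}{\mathbb D}
\newcommand{\bc}{\mathbf c}
\newcommand{\dg}{\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Horn}{\operatorname{Horn}}

\begin{document}

\title{How Much Privacy Entanglement Provides:\\ The Exact Quantum Local Differential Privacy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Sadeghi and Shi showed that a product quantum mechanism leaks less to local observers when its inputs are sufficiently entangled. Their leakage is a ratio of a maximal and a minimal privacy energy. They evaluated the first and relaxed the second, which gives an upper bound. In this work we determine the minimal privacy energy exactly, in every dimension and at every entanglement entropy. It is the least Gibbs energy along finitely many explicit line segments of spectra in a Horn polytope, and it can be approximated to any additive accuracy $\delta$ with polynomially many operations in the dimension and $1/\delta$. This replaces the upper bound by an equality. We also identify the transition threshold of every product mechanism, decide exactly which non-private mechanisms become private, and prove a sharp composition theorem in terms of the two local budgets. For private qubit mechanisms the leakage has a closed form with up to three phases. All privacy statements remain exact for mixed inputs constrained by entanglement of formation, and for adversaries using separable measurements.
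\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits how much the probability of an observation can depend on sensitive data. Its local version~\cite{KLNRS} imposes this limit on every pair of inputs. In the quantum version~\cite{ZY,AR,HRF}, the data are density matrices, the mechanism is a channel, and the observation is the outcome of a measurement chosen by an adversary.

\begin{definition}[Quantum Local Differential Privacy]\label{def:qldp}
Fix a set $D$ of states and a class of measurements. A channel $\cE$ is \emph{$\eps$-QLDP} on $D$ against this class if
\[
\Tr\bigl(M\cE(\rho)\bigr)\le e^{\eps}\,\Tr\bigl(M\cE(\rho')\bigr)
\]
whenever $\rho,\rho'\in D$ and $M$ is a sum of POVM elements of a measurement in the class. When neither is specified, all states and all measurements are allowed.
\end{definition}

\subsection{Motivation: Certified Privacy vs Exact Privacy}

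Let $\cE=\cE_A\otimes\cE_B$ act on two $N$-dimensional systems. Let $\eps^\star(s)$ be its least budget against local measurements on pure inputs with entanglement entropy at least $s$. The main theorem of Wang, Sadeghi and Shi~\cite{WSS} states that $\eps^\star$ is constant up to a threshold $s_0$, and that beyond $s_0$ it lies below a computable function $\overline\eps(s)<\eps^\star(0)$.

Their argument needs the minimum of a product observable over states of entropy at least $s$. They bound this non-convex problem by replacing one tensor factor with its smallest eigenvalue. The resulting loss can be large. In their first example, the bound at maximal entanglement is $\log\frac52$, and the true value is $\log\frac53$. When neither local channel is private, their bound is infinite for every $s$, although the true leakage can be arbitrarily close to zero (Section~\ref{sec:examples}). We remove the relaxation.

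\begin{theorem}[Informal]\label{thm:main}
Every product channel $\cE=\cE_A\otimes\cE_B$ has the following properties.
\begin{itemize}
\item[(i)] \emph{(Exact leakage).} For each $s$ and each product measurement outcome, the worst likelihood ratio is a quotient of two Gibbs energies. The denominator is minimized over finitely many explicit one-parameter families of spectra. Maximizing over the outcome gives $e^{\eps^\star(s)}$.
\item[(ii)] \emph{(Exact threshold).} We have $\eps^\star(s)=\eps^\star(0)$ if and only if $s\le s_0$, where $e^{s_0}$ is the integer given in~\eqref{eq:s0}. In particular, a non-private mechanism becomes private if and only if $s>\log(k_A+k_B)$, where $k_A$ and $k_B$ are the largest nullities of the nonzero local observables.
\item[(iii)] \emph{(Sharp composition).} The largest possible $\eps^\star(s)$ for given finite local budgets is the explicit function~\eqref{eq:comp}. For qubits, every mechanism with those optimal local budgets attains it.
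\item[(iv)] \emph{(Robustness).} The value $\eps^\star(s)$ does not change if we admit mixed inputs with entanglement of formation at least $s$, and all separable measurements.
\end{itemize}
\end{theorem}

The main work is in part (i). Pairing the eigenvalues of the two local observables by a permutation does not suffice, even for qubits. The relevant spectra fill a Horn polytope, and the objective is in general neither convex nor concave there. We use the fact that its gradient is unimodal in the index of the eigenvalue. As a result, only inequalities for sums of \emph{consecutive} eigenvalues matter, and the minimizers under those inequalities can be built from rank-one perturbations.

\subsection{Related Work}

The closest work is~\cite{WSS}. From it we take the model, the expression of $\eps^\star$ through privacy energies, and the formula for the maximal energy. Guan~\cite{Guan} gave the spectral characterization of QLDP without an entanglement constraint. Other recent papers treat composition on product neighbors~\cite{AN}, entanglement breaking and composition at high privacy~\cite{BNL}, entanglement-assisted adversaries~\cite{LGY}, and parallel composition under restricted measurements when one register changes~\cite{GQ}. They address different input models, and we know of no evaluation of the minimal privacy energy. Expanding a separable test into product terms, as in part (iv), is a standard step that also appears in~\cite{AN,GQ}.

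Piccione, Militello, Napoli and Bellomo~\cite{PMNB} found the extremal energies at fixed entanglement for a \emph{sum} of local Hamiltonians. There a Gibbs distribution on aligned eigenvectors is optimal. Our observable is a product, which leads to Horn's problem~\cite{Horn}, solved by Klyachko~\cite{Kl98} and Knutson and Tao~\cite{KT}. We use Klyachko's equivalence between its additive and multiplicative forms~\cite{Kl00}; singular factors are treated in~\cite{BCDL}. A commutative relative of our problem is optimal transport with a concave-convex function of a sum. For uniform marginals, the optimal coupling is partly antitone and partly monotone~\cite{Uck,ITT}. Our treatment of tight constraints uses the uncrossing method from the theory of submodular functions~\cite{Edm}.

\subsection{Paper Organization}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} states Theorems~\ref{thm:budget}--\ref{thm:comp}, which together give Theorem~\ref{thm:main}. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. The proofs of the main results are in the appendix.

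\section{Problem Definition}\label{sec:problem}

\subsection{Product Channels on Entangled States}

Let $\dim\cH_A=\dim\cH_B=N\ge2$ and $0\le s\le\log N$, with natural logarithms. The channels $\cE_A$ and $\cE_B$ have arbitrary finite-dimensional outputs. A pure state $\sum_j\sqrt{\lambda_j}\ket{j_A}\ket{j_B}$ in Schmidt form has entanglement entropy $H(\lambda)=-\sum_j\lambda_j\log\lambda_j$. We write $\bH_s$ for the set of pure states with $H(\lambda)\ge s$.

The entanglement of formation of a mixed state is the least average entanglement entropy of a decomposition into pure states~\cite{BDSW}. We write $\bD_s\supseteq\bH_s$ for the set of states whose entanglement of formation is at least $s$.

\subsection{Adversaries and Privacy Energies}

A \emph{local} measurement is a product of a POVM on each output. A \emph{separable} measurement is one whose elements are sums of tensor products of positive semidefinite operators. This class contains all LOCC measurements.

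\begin{definition}[Optimal budget~\cite{WSS}]
The number $\eps^\star(s)\in[0,\infty]$ is the least $\eps$ for which $\cE_A\otimes\cE_B$ is $\eps$-QLDP on $\bH_s$ against local measurements.
\end{definition}

Let $\phi=(\phi_a,\phi_b)$ range over pairs of unit vectors in the supports of $\cE_A(I)$ and $\cE_B(I)$. Put
\[
\cK_a=\cE_A^\dg(\ket{\phi_a}\!\bra{\phi_a}),\qquad
\cK_b=\cE_B^\dg(\ket{\phi_b}\!\bra{\phi_b}),\qquad
\cK_\phi=\cK_a\otimes\cK_b .
\]
The local observables $\cK_a,\cK_b$ are nonzero and lie between $0$ and $I$. The \emph{privacy energies} and their ratio are
\[
J_{\max}(\cK,s)=\max_{\psi\in\bH_s}\bra\psi\cK\ket\psi,\qquad
J_{\min}(\cK,s)=\min_{\psi\in\bH_s}\bra\psi\cK\ket\psi,\qquad
R(\cK,s)=\frac{J_{\max}(\cK,s)}{J_{\min}(\cK,s)} ,
\]
with $R=\infty$ if $J_{\min}=0$. We list the eigenvalues of $\cK_a$ and $\cK_b$ in \emph{increasing} order, as $\alpha_1\le\dots\le\alpha_N$ and $\beta_1\le\dots\le\beta_N$.

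\section{Main Results}\label{sec:main}

We first express the budget through privacy energies. We then move the minimal energy to a Horn polytope and solve it there. Finally, we derive the threshold and the composition theorem.

\subsection{Entanglement-Constrained Privacy}

Equation~\eqref{eq:budget} below is Theorem~2 of~\cite{WSS}. The last sentence of the statement extends it.

\begin{theorem}[Optimal Privacy Budget]\label{thm:budget}
We have
\begin{equation}\label{eq:budget}
\eps^\star(s)=\log\max_\phi R(\cK_\phi,s).
\end{equation}
The same number is the least budget of $\cE_A\otimes\cE_B$ on $\bD_s$ against separable measurements.
\end{theorem}

The proof is in Appendix~\ref{app:budget}. For $\mu\in\mathbb R^N$, define the \emph{Gibbs energies}
\[
G_-(\mu,s)=\min_{H(p)\ge s}\sum_j p_j\mu_j,\qquad G_+(\mu,s)=\max_{H(p)\ge s}\sum_j p_j\mu_j ,
\]
where $p$ ranges over probability vectors. Each is found by solving one monotone scalar equation for the inverse temperature~\cite{Jaynes}. Theorem~4 of~\cite{WSS} states that
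\begin{equation}\label{eq:jmax}
J_{\max}(\cK_\phi,s)=G_+\bigl((\alpha_j\beta_j)_{j=1}^N,s\bigr).
\end{equation}
It remains to find $J_{\min}$.

\subsection{The Horn Polytope of the Privacy Energy}

Let $k_a$ and $k_b$ be the nullities of $\cK_a$ and $\cK_b$. Set
\[
k=\min\{k_a+k_b,N\},\qquad n=N-k,\qquad x_i=\log\alpha_{k_a+i},\qquad y_i=\log\beta_{k_b+i}\qquad(1\le i\le n).
\]
Let $\Horn(x,y)$ be the set of increasingly ordered spectra of $X+Y$, where $X$ and $Y$ are Hermitian with spectra $x$ and $y$. For $z\in\mathbb R^n$ define the symmetric function
\[
\Gamma(z)=G_-\bigl((\underbrace{0,\dots,0}_{k},e^{z_1},\dots,e^{z_n}),s\bigr).
\]

\begin{theorem}[Spectral Reduction]\label{thm:horn}
If $n=0$, then $J_{\min}(\cK_\phi,s)=0$. Otherwise
\[
J_{\min}(\cK_\phi,s)=\min_{z\in\Horn(x,y)}\Gamma(z).
\]
\end{theorem}

The proof is in Appendix~\ref{app:horn}.

\subsection{Solving for the Minimal Privacy Energy}

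Assume $n\ge1$ and let $\cS=\{x_i+y_j:1\le i,j\le n\}$. For $0\le m\le n$, the $m$-th \emph{antidiagonal} is the multiset
\[
W_m=\{x_i+y_{m+1-i}:1\le i\le m\}.
\]
For real $c$, put
\begin{align*}
\nu_m(c)&=\#\{w\in W_m:w>c\}, & b_m(c)&=\nu_m(c)-\nu_{m-1}(c),\\
F_m(c)&=\textstyle\sum_{w\in W_m}(w-c)_+, & u_m(c)&=c+F_m(c)-F_{m-1}(c).
\end{align*}

\begin{definition}[Staircase spectrum]\label{def:stair}
Let $\bc=(c_1\ge\dots\ge c_n)$ be real thresholds, and set $c_{n+1}=-\infty$. \emph{Layer $m$} consists of
\begin{itemize}
\item[(a)] the elements $w\in W_m$ with $c_{m+1}<w\le c_m$, and
\item[(b)] if $b_m(c_m)\ge1$, a \emph{block} made of $u_m(c_m)$ and $b_m(c_m)-1$ copies of $c_m$.
\end{itemize}
The \emph{staircase spectrum} $z(\bc)$ is the multiset union of layers $1,\dots,n$.
\end{definition}

This multiset always has $n$ elements (Lemma~\ref{lem:anti}). Very low thresholds give the aligned sums $x_i+y_i$, and very high thresholds give the reversed sums $x_i+y_{n+1-i}$. While one threshold moves between consecutive points of $\cS$, the spectrum moves along a line segment.

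\begin{theorem}[Exact Minimal Privacy Energy]\label{thm:exact}
Let $\mathcal C$ be the set of sequences $x_n+y_n\ge c_1\ge\dots\ge c_n\ge x_1+y_1$ that have at most one coordinate outside $\cS$. For every $s\in[0,\log N]$,
\begin{equation}\label{eq:exact}
J_{\min}(\cK_\phi,s)=\min_{\bc\in\mathcal C}\Gamma\bigl(z(\bc)\bigr).
\end{equation}
Consequently, reading the denominator as $0$ when $n=0$,
\[
\eps^\star(s)=\log\max_\phi\frac{G_+\bigl((\alpha_j\beta_j)_j,s\bigr)}{\min_{\bc\in\mathcal C}\Gamma(z(\bc))}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The set $\mathcal C$ is a finite union of line segments that does not depend on $s$. The number of segments can be exponential in $N$. However, layer $m$ depends only on $c_m$ and $c_{m+1}$, and dynamic programming avoids listing them.

\begin{proposition}\label{prop:algo}
Given $\alpha,\beta\in[0,1]^N$, $s$ and $\delta>0$, one can compute $J_{\min}(\cK_\phi,s)$ to additive error $\delta$ with $\operatorname{poly}(N,1/\delta)$ arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$.
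\end{proposition}

The proof is in Appendix~\ref{app:algo}.

\subsection{The Exact Geometry of Quantum Differential Privacy}

By~\cite{Guan}, the optimal QLDP budget of $\cE_A$ alone is $\eps_A=\log\max_{\phi_a}\alpha_N/\alpha_1$. Let $k_A=\max_{\phi_a}k_a$. By compactness, $\eps_A<\infty$ if and only if $k_A=0$.

For a Hermitian matrix $\cK$, let $d(\cK)$ be the smaller of the multiplicities of its least and greatest eigenvalues. When $k_A=0$, let $d_A$ be the largest $d(\cK_a)$ among the vectors $\phi_a$ that attain $\eps_A$. Define $\eps_B$, $k_B$ and $d_B$ in the same way, and set
\begin{equation}\label{eq:s0}
s_0=\begin{cases}\log\min\{d_A,d_B\},&k_A=k_B=0,\\ \log\min\{k_A+k_B,N\},&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Exact Phase Transition]\label{thm:phase}
The function $\eps^\star$ is nonincreasing and has the following properties.
\begin{itemize}
\item[(i)] \emph{(Low entanglement).} If $s\le s_0$, then $\eps^\star(s)=\eps_A+\eps_B$.
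\item[(ii)] \emph{(High entanglement).} On $(s_0,\log N]$, it is finite, continuous, and strictly less than $\eps_A+\eps_B$.
\item[(iii)] \emph{(Plateaus).} Suppose $\eps^\star\not\equiv0$ and $\eps^\star(s_1)=\eps^\star(s_2)<\infty$ with $s_1<s_2$. Then $\eps^\star$ is constant on $[s_1,\log d]$ for an integer $d$ with $e^{s_2}\le d\le N/2$. In particular, $\eps^\star$ is strictly decreasing for $s>\max\{s_0,\log\lfloor N/2\rfloor\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:phase}. Section~\ref{sec:plateau} shows that plateaus beyond $s_0$ do occur.

Theorem~\ref{thm:exact} also gives the best guarantee that depends only on the local budgets. Fix $r_A\ge r_B\ge1$ and $1\le i,j\le N-1$. Let $\alpha$ have $i$ entries $1$ followed by $N-i$ entries $r_A$. Let $\beta$ have $j$ entries $1$ followed by $N-j$ entries $r_B$. The vector $\mu^{ij}(0)=(\alpha_l\beta_l)_l$ contains
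\[
g_{ij}=\min\{i,j,N-i,N-j\}
\]
disjoint pairs of entries $(1,r_Ar_B)$. For $0\le t\le g_{ij}$, form $\mu^{ij}(t)$ by replacing $\lfloor t\rfloor$ of these pairs with $(r_B,r_A)$. If $\vartheta=t-\lfloor t\rfloor>0$, replace one more pair with $(r_B^{\vartheta},r_Ar_B^{1-\vartheta})$.

\begin{theorem}[Sharp Composition]\label{thm:comp}
For the two-level spectra above, $J_{\min}=\min_{0\le t\le g_{ij}}G_-(\mu^{ij}(t),s)$. If $\cE_A$ is $(\log r_A)$-QLDP and $\cE_B$ is $(\log r_B)$-QLDP, then
\begin{equation}\label{eq:comp}
\eps^\star(s)\le\log\max_{1\le i,j\le N-1}\ \max_{0\le t\le g_{ij}}\frac{G_+(\mu^{ij}(0),s)}{G_-(\mu^{ij}(t),s)} .
\end{equation}
For all $N,s,r_A,r_B$, some such pair of channels attains equality. For $N=2$, every pair with $\eps_A=\log r_A$ and $\eps_B=\log r_B$ attains equality.
\end{theorem}

The proof is in Appendix~\ref{app:comp}. Parts (i)--(iv) of Theorem~\ref{thm:main} are Theorems~\ref{thm:exact}, \ref{thm:phase}, \ref{thm:comp} and~\ref{thm:budget}, respectively.

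\section{Examples}\label{sec:examples}

Both privacy energies are positively homogeneous in $\cK$. The maximal one is subadditive and the minimal one is superadditive. Hence, for positive coefficients $t_l$,
\begin{equation}\label{eq:quasi}
R\Bigl(\sum_l t_l\cK_l,s\Bigr)\le\max_l R(\cK_l,s).
\end{equation}

\subsection{Three Phases for Qubit Mechanisms}

\begin{proposition}\label{prop:qubit}
Let $N=2$, $r_A=e^{\eps_A}$ and $r_B=e^{\eps_B}$, with $\eps_B\le\eps_A<\infty$. Let $p\in[0,\frac12]$ satisfy $H(p,1-p)=s$. Then
\[
\eps^\star(s)=\log\frac{(1-p)r_Ar_B+p}{J},\qquad
J=\begin{cases}
1-p+p\,r_Ar_B,& p\le\frac1{1+r_Ar_B},\\[2pt]
2\sqrt{p(1-p)r_Ar_B},&\frac1{1+r_Ar_B}\le p\le\frac{r_B}{r_A+r_B},\\[2pt]
(1-p)r_B+p\,r_A,& p\ge\frac{r_B}{r_A+r_B}.
\end{cases}
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:comp}, $J$ is the minimum of $(1-p)v+p\,r_Ar_B/v$ over $1\le v\le r_B$. The minimizer is the point of this interval nearest to $\sqrt{p\,r_Ar_B/(1-p)}$.
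\end{proof}

If $\eps_A>\eps_B>0$, the exact leakage is therefore non-analytic at two entropies beyond $s_0=0$.

\subsection{The Block-Depolarizing Channel}

The first example in~\cite{WSS} has $N=4$ and uses on both sides the channel
\[
\rho\mapsto\tfrac14\Tr(P_0\rho)P_0+\tfrac14\Tr(P_1\rho)P_1+\tfrac18I,
\]
where $P_0,P_1$ are complementary projections of rank two. Every local observable is a convex combination of $(I+2P_0)/8$ and $(I+2P_1)/8$, and both of these occur. By~\eqref{eq:quasi} and Theorem~\ref{thm:comp},
\[
\eps^\star(s)=\log\frac{G_+((1,1,9,9),s)}{\min_{1\le v\le3}\min\bigl\{G_-((1,v,9/v,9),s),\ G_-((v,3,3,9/v),s)\bigr\}} .
\]
At $s=\log4$ this equals $\log\frac53$. The bound of~\cite[Proposition~1]{WSS} there is $\log\frac52$.

\subsection{Privatization of Two Non-Private Mechanisms}

Let $N\ge3$, and use the Werner--Holevo channel $\rho\mapsto(I-\rho^T)/(N-1)$ on both sides. Every local observable has spectrum proportional to $(0,1,\dots,1)$. The relaxed energy of~\cite{WSS} is then zero, so $\overline\eps(s)=\infty$ for all $s$. Our results give $s_0=\log2$ and
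\[
\eps^\star(s)=\log\frac{G_+((0,1,1,\dots,1),s)}{G_-((0,0,1,\dots,1),s)},\qquad \eps^\star(\log N)=\log\frac{N-1}{N-2}.
\]

\subsection{A Plateau Beyond the Threshold}\label{sec:plateau}

Let $N=64$, and let $P$ be a projection of rank $32$. On each side, output the classical outcome of the POVM with elements
\[
\tfrac1{126}(I-\ket j\!\bra j)\quad(1\le j\le64),\qquad \tfrac16(I+P),\qquad\tfrac16(2I-P).
\]
Here $s_0=\log2$. By~\eqref{eq:quasi}, it suffices to consider pairs of POVM elements. After scaling, the first kind has spectrum $(0,1,\dots,1)$, and the second kind has eigenvalues $1$ and $2$, each $32$ times.

Two elements of the second kind give $R=4$ for $s\le\log32$. For any other pair, $J_{\max}\le2$, and all but at most two of the levels in Theorem~\ref{thm:horn} are at least $1$. A distribution with weight $q$ outside two given levels has entropy at most $\log3+q\log64$. So $J_{\min}\ge\frac12$ once $s\ge\log24$. Therefore $\eps^\star=\log4$ on all of $[\log24,\log32]$.

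\section{Conclusion}\label{sec:conclusion}

We evaluated the minimal privacy energy in every dimension, and so turned the upper bound of~\cite{WSS} into an identity. We also found the exact threshold and a sharp composition rule, valid for mixed inputs and separable adversaries. For a general channel, the outer maximization over $\phi$ remains, as it does at $s=0$. Two questions are left open: whether the minimum in~\eqref{eq:exact} can be found with cost polynomial in $N$ and $\log(1/\delta)$, and what happens against entangled measurements.

\begin{thebibliography}{99}\small
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006, 265--284.
\bibitem{KLNRS} S.~P.~Kasiviswanathan, H.~K.~Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? SIAM J. Comput. 40 (2011), 793--826.
\bibitem{ZY} L.~Zhou and M.~Ying. Differential privacy in quantum computation. CSF 2017, 249--262.
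\bibitem{AR} S.~Aaronson and G.~N.~Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019, 322--333.
\bibitem{HRF} C.~Hirche, C.~Rouz\'e and D.~Stilck Fran\c{c}a. Quantum differential privacy: an information theory perspective. IEEE Trans. Inf. Theory 69 (2023), 5771--5787.
\bibitem{WSS} X.~Wang, P.~Sadeghi and G.~Shi. How entanglement reshapes the geometry of quantum differential privacy. arXiv:2601.19126.
\bibitem{Guan} J.~Guan. Optimal mechanisms for quantum local differential privacy. CCS 2025, 3737--3749.
\bibitem{AN} D.~Alabi and T.~Nuradha. When does quantum differential privacy compose? arXiv:2601.00337.
\bibitem{BNL} S.~Bhalerao, T.~Nuradha and F.~Leditzky. High quantum local differential privacy breaks entanglement. arXiv:2609.13418.
\bibitem{LGY} C.~Li, J.~Guan and M.~Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775.
\bibitem{GQ} J.~Guan and Y.~Qin. Parallel composition of quantum differential privacy: the role of measurement restrictions. arXiv:2612.30440.
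\bibitem{PMNB} N.~Piccione, B.~Militello, A.~Napoli and B.~Bellomo. Energy bounds for entangled states. arXiv:1904.02778.
\bibitem{Horn} A.~Horn. Eigenvalues of sums of Hermitian matrices. Pacific J. Math. 12 (1962), 225--241.
\bibitem{Kl98} A.~A.~Klyachko. Stable bundles, representation theory and Hermitian operators. Selecta Math. 4 (1998), 419--445.
\bibitem{KT} A.~Knutson and T.~Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I. J. Amer. Math. Soc. 12 (1999), 1055--1090.
\bibitem{Kl00} A.~A.~Klyachko. Random walks on symmetric spaces and inequalities for matrix spectra. Linear Algebra Appl. 319 (2000), 37--59.
\bibitem{BCDL} H.~Bercovici, B.~Collins, K.~Dykema and W.~S.~Li. Characterization of singular numbers of products of operators in matrix algebras and finite von Neumann algebras. arXiv:1306.6434.
\bibitem{Uck} L.~Uckelmann. Optimal couplings between one-dimensional distributions. In \emph{Distributions with Given Marginals and Moment Problems}, Kluwer, 1997.
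\bibitem{ITT} M.~R.~Iac\`o, S.~Thonhauser and R.~F.~Tichy. Distribution functions, extremal limits and optimal transport. arXiv:1502.06839.
\bibitem{Edm} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970, 69--87.
\bibitem{BDSW} C.~H.~Bennett, D.~P.~DiVincenzo, J.~A.~Smolin and W.~K.~Wootters. Mixed-state entanglement and quantum error correction. Phys. Rev. A 54 (1996), 3824--3851.
\bibitem{Jaynes} E.~T.~Jaynes. Information theory and statistical mechanics. Phys. Rev. 106 (1957), 620--630.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{HJ} R.~A.~Horn and C.~R.~Johnson. \emph{Matrix Analysis}, 2nd edition. Cambridge University Press, 2013.
\end{thebibliography}

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
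\hline
$\bH_s,\ \bD_s$ & Pure and mixed states with entanglement at least $s$\\
$J_{\max},\ J_{\min},\ R$ & Privacy energies and their ratio\\
$G_\pm,\ \Gamma$ & Gibbs energies; $G_-$ in logarithmic coordinates\\
$k,\ n,\ x,\ y$ & Numbers of zero and positive levels; logarithmic local spectra\\
$W_m,\ \nu_m,\ F_m$ & Antidiagonal, its count above $c$, and its excess above $c$\\
$b_m,\ u_m$ & Size and top entry of the block in layer $m$\\
$\cS,\ \mathcal C,\ z(\bc)$ & Breakpoints, admissible thresholds, staircase spectrum\\
\hline
\end{tabular}
\end{center}

\section{Technical Lemmas}

\begin{lemma}[Known spectral results]\label{lem:known}
List all spectra in increasing order.
\begin{itemize}
\item[(a)] \emph{(Cauchy~\cite{Bhatia}).} The $i$-th smallest eigenvalue of a compression of a Hermitian matrix is at least that of the matrix. The $i$-th largest is at most that of the matrix.
\item[(b)] \emph{(Lidskii~\cite{Bhatia}).} If $X,Y$ are $m\times m$ Hermitian matrices with spectra $x,y$, then the spectrum of $X+Y$ majorizes $(x_i+y_{m+1-i})_i$.
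\item[(c)] \emph{(Converse of interlacing~\cite[Section~4.3]{HJ}).} If $\eta_1\le\xi_1\le\eta_2\le\dots\le\eta_b\le\xi_b$, then $\diag(\eta)+vv^\dg$ has spectrum $\xi$ for some vector $v$.
\item[(d)] \emph{(Klyachko~\cite{Kl00}).} We have $z\in\Horn(x,y)$ if and only if there are positive definite matrices with spectra $e^x$ and $e^y$ whose product has spectrum $e^z$.
\end{itemize}
\end{lemma}

\begin{lemma}[Continuity in the entropy]\label{lem:cont}
Let $0<\eta\le1$, $s\le\log N$ and $H(p)\ge s-\eta^2$. Then some $p'$ satisfies $H(p')\ge s$ and $\|p-p'\|_1\le2\sqrt\eta$.
\end{lemma}

\begin{proof}
If $\log N-H(p)\ge\eta$, mix in the uniform distribution with weight $\eta$ and use the concavity of $H$. Otherwise take $p'$ uniform and use Pinsker's inequality.
\end{proof}

\begin{lemma}[Variations of the Gibbs energy]\label{lem:gibbs}
Let $\mu=(0,\dots,0,e^z)\in\mathbb R^N$, and let $m$ be the multiplicity of its least entry. Suppose $\log m<s<\log N$. Let $\gamma\in(0,\infty)$ be such that $p_j=e^{-\gamma\mu_j}/Z$ is a probability vector of entropy $s$, and put
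\[
D(t)=e^t\exp(-\gamma e^t)/Z .
\]
Then $\Gamma$ is smooth near $z$, and $\partial_i\Gamma(z)=D(z_i)$. If $\sum_iD(z_i)h_i=\sum_iD(z_i)e^{z_i}h_i=0$, then
\begin{equation}\label{eq:second}
\frac{d^2}{d\tau^2}\Gamma(z+\tau h)\Big|_{\tau=0}=\sum_iD(z_i)(1-\gamma e^{z_i})h_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
The Gibbs entropy has $\gamma$-derivative $-\gamma\operatorname{Var}_p(\mu)<0$, and it decreases from $\log N$ to $\log m$. So $\gamma$ exists and depends smoothly on $z$. By the Gibbs variational principle,
\[
\Gamma(z+\tau h)=\max_{\gamma>0}\Phi(\gamma,\tau),\qquad
\Phi=\frac1\gamma\Bigl(s-\log\Bigl(k+\sum_i\exp(-\gamma e^{z_i+\tau h_i})\Bigr)\Bigr).
\]
Write $\mu h$ for the entrywise product, with $h=0$ on the zero levels. At the maximizing $\gamma$ and $\tau=0$,
\begin{align*}
\Phi_\tau&=\mathbb E_p[\mu h], & \Phi_{\tau\tau}&=\mathbb E_p[\mu h^2]-\gamma\operatorname{Var}_p(\mu h),\\
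\Phi_{\tau\gamma}&=-\operatorname{Cov}_p(\mu,\mu h), & \Phi_{\gamma\gamma}&=-\operatorname{Var}_p(\mu)/\gamma .
\end{align*}
The first two derivatives of the maximum are $\Phi_\tau$ and $\Phi_{\tau\tau}-\Phi_{\tau\gamma}^2/\Phi_{\gamma\gamma}$. The hypotheses on $h$ say that $\mathbb E_p[\mu h]=\mathbb E_p[\mu^2h]=0$. Thus $\Phi_{\tau\gamma}=0$, and~\eqref{eq:second} follows.
\end{proof}

\begin{lemma}[Antidiagonals]\label{lem:anti}
Write $w_{m,1}\le\dots\le w_{m,m}$ for the elements of $W_m$.
\begin{itemize}
\item[(a)] Let $h_m(t,c)=\#\{i\le m:c-y_{m+1-i}<t<x_i\}$. Then $F_m(c)=\int h_m(t,c)\,dt$ and $h_{m-1}=(h_m-1)_+$. The sequence $F_0(c),\dots,F_n(c)$ is convex.
\item[(b)] We have $b_m(c)\ge0$, and $b_m(c)=0$ implies $u_m(c)=c$. Also $w_{m-1,j}\le w_{m,j}$ for $j<m$.
\item[(c)] For every continuous $f$, we have $\sum_{t\in z(\bc)}f(t)=\sum_{m=1}^n\Psi^f_m(c_m)$, where
\[
\Psi^f_m(c)=f(u_m(c))-f(c)+\sum_{w\in W_m}f(\min\{w,c\})-\sum_{w\in W_{m-1}}f(\min\{w,c\}).
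\]
In particular $z(\bc)$ has $n$ elements. On each component of $\mathbb R\setminus\cS$, the function $b_m$ is constant and $u_m$ has slope $1-b_m$. If $b_m\le1$ there, then $\Psi^f_m$ is constant on the closure of the component.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Integrate term by term. Let $\pi=\#\{i:x_i\le t\}$ and $\pi'=\#\{j:y_j\le c-t\}$. The indices counted by $h_m$ are those with $\pi<i\le m-\pi'$. So $h_m=(m-\pi-\pi')_+$, which gives the recursion and the convexity.

(b) If $x_i+y_{m-i}>c$, then the elements of $W_m$ with indices $i$ and $i+1$ both exceed $c$. So $\nu_{m-1}(c)\ge1$ implies $\nu_m(c)\ge\nu_{m-1}(c)+1$. Hence $b_m\ge0$, with equality only if $\nu_m=\nu_{m-1}=0$, in which case $u_m(c)=c$. If $w_{m-1,j}>c$, then $\nu_m(c)\ge m-j+1$, and so $w_{m,j}>c$.

(c) Splitting the sums at $c$ gives
\begin{equation}\label{eq:psi}
\Psi^f_m(c)=f(u_m(c))+(b_m(c)-1)f(c)+\sum_{w\in W_m,\,w\le c}f(w)-\sum_{w\in W_{m-1},\,w\le c}f(w).
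\end{equation}
By (b), the first two terms are the sum of $f$ over the block, even when the block is empty. Summing the other terms over $m$ gives the parts (a) of the layers. Taking $f=1$ counts the elements. The last assertions follow from $F_m'=-\nu_m$, from~\eqref{eq:psi}, and from the continuity of $\Psi^f_m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

Let $\cK$ be Hermitian, let $\rho\in\bD_s$, and put $E=\Tr(\cK\rho)$. The matrix $\rho^{1/2}(\cK-EI)\rho^{1/2}$ is traceless. It therefore has zero diagonal in the Fourier transform $(f_j)$ of one of its orthonormal eigenbases. The nonzero vectors $\rho^{1/2}f_j$ decompose $\rho$ into pure states, each of energy $E$. Their average entanglement entropy is at least $s$, so one of them lies in $\bH_s$. Hence
\[
J_{\min}(\cK,s)\le\Tr(\cK\rho)\le J_{\max}(\cK,s)\qquad(\rho\in\bD_s).
\]

Let $M$ be a sum of elements of a separable measurement. It is a nonnegative combination of rank-one product projections. All outputs of $\cE_A$ are supported in the support of $\cE_A(I)$, and likewise for $\cE_B$. So $\cE^\dg(M)$ is a nonnegative combination of operators $\cK_\phi$. Adding the inequalities for these operators shows that the budget $\log\max_\phi R(\cK_\phi,s)$ suffices on $\bD_s$ against separable measurements. The maximum exists, because both energies are continuous in $\phi$ and $J_{\max}\ge\alpha_N\beta_N/N>0$.

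Conversely, let each party measure the projection onto its vector of $\phi$, and take the two inputs in $\bH_s$ that attain the two energies. This forces $e^\eps\ge R(\cK_\phi,s)$, already for pure inputs and local measurements. \qed

\section{Proof of Theorem~\ref{thm:horn}}\label{app:horn}

\noindent\textbf{Step 1: Reordering the factors.}
Put $A=\diag(\alpha)$ and $B=\diag(\beta)$. In the product eigenbasis, a state with Schmidt vector $\lambda$ has coefficient matrix $U\Lambda^{1/2}V$, where $\Lambda=\diag(\lambda)$ and $U,V$ are arbitrary unitaries. Its energy is $\|A^{1/2}UT\|_F^2$, where $T=\Lambda^{1/2}VB^{1/2}$.

The polar decomposition gives a unitary $Q$ with $T=QT^\dg Q$. With $A'=(UQ)^\dg A(UQ)$, the energy equals
\[
\|A^{1/2}UQB^{1/2}V^\dg\Lambda^{1/2}\|_F^2=\Tr\bigl(\Lambda VB^{1/2}A'B^{1/2}V^\dg\bigr).
\]
The unitary $Q$ does not depend on $U$. So $A'$ ranges over the whole unitary orbit of $A$, for each $V$ and $\lambda$. For fixed $A'$, the minimum over $V$ pairs the eigenvalues of $\Lambda$ and $B^{1/2}A'B^{1/2}$ in opposite order, by von Neumann's trace inequality. Minimizing over $\lambda$ gives
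\begin{equation}\label{eq:orbit}
J_{\min}(\cK_\phi,s)=\min_{A'}G_-\bigl(\operatorname{spec}(A'B),s\bigr).
\end{equation}

\noindent\textbf{Step 2: Removing the kernels.}
If $n=0$, the ranges of $A'$ and $B$ can be made orthogonal, so $J_{\min}=0$. Let $n\ge1$. Place the kernel of $A'$ on the top $k_a$ eigenvectors of $B$, and the top $k_b$ eigenvectors of $A'$ on the kernel of $B$. The remaining spectra are $e^x$ and $e^y$. By Lemma~\ref{lem:known}(d), every vector $(0,\dots,0,e^z)$ with $z\in\Horn(x,y)$ occurs in~\eqref{eq:orbit}.

Conversely, fix $A'$. The ranges of $A'$ and $B$ meet in dimension at least $n$. Let $E$ be an isometry from $\mathbb C^n$ into their intersection, and put $A_0=(E^\dg A'^{+}E)^{-1}$, where $A'^+$ is the pseudoinverse. The matrix $(A'^+)^{1/2}EA_0E^\dg(A'^+)^{1/2}$ is an orthogonal projection, so $EA_0E^\dg\preceq A'$.

By Lemma~\ref{lem:known}(a), the $i$-th smallest eigenvalue of $A_0$ is at least $e^{x_i}$. Lowering these eigenvalues gives $A_1$ with spectrum $e^x$ and $EA_1E^\dg\preceq A'$. In the same way we obtain $B_1$ with spectrum $e^y$ and $EB_1E^\dg\preceq B$. The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. So $\operatorname{spec}(A'B)$ dominates $(0,\dots,0,\operatorname{spec}(A_1B_1))$ entrywise. Since $G_-$ is monotone in $\mu$, Lemma~\ref{lem:known}(d) finishes the proof. \qed

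\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The proof has six steps. Steps 1 and 2 place $\Horn(x,y)$ between the staircase spectra and a simpler polytope $\cP$. Steps 3--5 show that a staircase spectrum minimizes $\Gamma$ on $\cP$. Step 6 reduces the thresholds to $\mathcal C$.

\medskip
\noindent\textbf{Step 1: Every staircase spectrum lies in $\Horn(x,y)$.}
We use induction on $n$, the case $n=0$ being empty. Put $c=c_n$ and
\[
I=\{i\le n:x_i+y_{n+1-i}>c\},\qquad I'=\{i\le n-1:x_i+y_{n-i}>c\}.
\]
Let $\tilde x$ and $\tilde y$ be the sorted lists $(x_i)_{i\in I'}$ and $(y_{n-i})_{i\in I'}$, of length $\tilde n=|I'|$. We realize layers $1,\dots,n-1$ with these lists, and layer $n$ with the unused eigenvalues. A direct sum then realizes $z(\bc)$.

\emph{Layers $1,\dots,n-1$.} Tildes denote quantities formed from $(\tilde x,\tilde y)$. The last antidiagonal of these lists consists of the pairs in $W_{n-1}$ whose sum exceeds $c$. For $c'\ge c$, no other pair contributes to $h_{n-1}(t,c')$. Hence $\tilde h_{\tilde n}(t,c')=h_{n-1}(t,c')$.

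Put $r=n-1-\tilde n$. By Lemma~\ref{lem:anti}(a), on $[c,\infty)$ we have $F_m=\tilde F_{m-r}$ for $r\le m\le n-1$, and $F_m=0$ for $m\le r$. The right derivative of $F_m$ is $-\nu_m$, so these functions determine layers $1,\dots,n-1$. The first $r$ layers are therefore empty. The others form the staircase spectrum of $(\tilde x,\tilde y)$ with thresholds $c_{r+1},\dots,c_{n-1}$. Here the last cutoff $c_n$ may be replaced by $-\infty$, because all of $\tilde W_{\tilde n}$ exceeds $c_n$. The induction hypothesis applies.

\emph{Layer $n$.} If $i\in I'$, then $i,i+1\in I$. So for $i\notin I$ both $x_i$ and $y_{n+1-i}$ are unused. Pairing them gives the elements of $W_n$ that are at most $c$.

Now join $i$ to $i+1$ whenever $i\in I'$. This splits $I$ into $b=|I|-|I'|=b_n(c)$ chains $[i_j,i_j']$, numbered from left to right. If $b=0$, we are done. Otherwise chain $j$ leaves exactly two eigenvalues unused, which we write as
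\[
x_{i_j'}=\xi_j,\qquad y_{n+1-i_j}=c-\eta_j .
\]
Since $i_j\in I$, we have $\eta_j<x_{i_j}\le\xi_j$. For $j<b$, since $i_j'\notin I'$, we have $\xi_j\le c-y_{n-i_j'}\le\eta_{j+1}$.

Take $v$ from Lemma~\ref{lem:known}(c). The matrices $\diag(\eta)+vv^\dg$ and $\diag(c-\eta)$ have the unused eigenvalues as their spectra. Their sum has $b-1$ eigenvalues equal to $c$, and its last eigenvalue is
\[
c+\sum_j(\xi_j-\eta_j)=c+F_n(c)-F_{n-1}(c)=u_n(c).
\]
This is the block of layer $n$.

\medskip
\noindent\textbf{Step 2: A relaxation by consecutive sums.}
For $1\le l\le m+1\le n+1$, define the slack
\[
\sigma(l,m)=\sum_{j=l}^m(z_j-w_{m,j}).
\]
Let $\cP$ be the set of $z_1\le\dots\le z_n$ with all slacks nonnegative and $\sigma(1,n)=0$. It is compact, since $z_1\ge x_1+y_1$ and $\sum_jz_j$ is fixed.

We claim that $\Horn(x,y)\subseteq\cP$. Let $X+Y$ have spectrum $z$. Compress $X$ and $Y$ to the span of eigenvectors for $z_1,\dots,z_m$. By Lemma~\ref{lem:known}(a), the compressed spectra dominate $(x_i)_{i\le m}$ and $(y_i)_{i\le m}$. Lemma~\ref{lem:known}(b) then gives $\sigma(l,m)\ge0$. Taking traces gives $\sigma(1,n)=0$.

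From now on, let $z$ minimize $\Gamma$ on $\cP$. By Theorem~\ref{thm:horn} and Step 1, it suffices to find $\bc\in\mathcal C$ with $\Gamma(z(\bc))\le\Gamma(z)$.

Thresholds can always be clipped to $[x_1+y_1,x_n+y_n]$ without changing $z(\bc)$. This follows from Lemma~\ref{lem:anti}(c), since $b_m=1$ below this interval and $b_m=0$ above it.

\medskip
\noindent\textbf{Step 3: The extreme temperatures.}
If $s=\log N$, then $\Gamma(z)=\frac1N\sum_ie^{z_i}$. Since $z$ majorizes $W_n$, convexity gives $\Gamma(W_n)\le\Gamma(z)$. The multiset $W_n$ is $z(\bc)$ when every threshold equals $x_n+y_n$.

Next suppose $s\le\log m$, where $m$ is the multiplicity of the least entry of $(0,\dots,0,e^z)$. If $k\ge1$, then $m=k$ and $\Gamma\equiv0$. If $k=0$, then $\Gamma(z)=e^{z_m}\ge e^{w_{m,m}}$. Take the first $m$ thresholds equal to $x_n+y_n$ and the others below $x_1+y_1$. Layer $m$ is then $W_m$. The uniform distribution on this layer shows that $\Gamma(z(\bc))\le\Gamma(z)$, and clipping puts $\bc$ in $\mathcal C$.

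In all other cases, Lemma~\ref{lem:gibbs} applies at $z$. Put $\theta=-\log\gamma$. The function $D$ is strictly increasing up to $\theta$, is strictly decreasing afterwards, and tends to $0$ at $\pm\infty$.

\medskip
\noindent\textbf{Step 4: The superlevel sets of the gradient are tight.}
Call an index interval $[l,m]$ \emph{tight} if $\sigma(l,m)=0$. Empty intervals are tight. A \emph{run} is a maximal interval on which $z_i$ is constant. Put $z_0=-\infty$ and
\[
\Delta_m(c)=\sum_{i=1}^m(z_i-c)_+-F_m(c).
\]
The two terms are the maxima over $l$ of $\sum_{j=l}^m(z_j-c)$ and of $\sum_{j=l}^m(w_{m,j}-c)$. Hence $\Delta_m\ge0$. We need four facts.

\smallskip
\emph{(T1) If two tight intervals overlap or are adjacent, their union and intersection are tight.}
For $l\le l'\le m+1$ and $m\le m'$, Lemma~\ref{lem:anti}(b) gives
\[
\sigma(l,m')+\sigma(l',m)-\sigma(l,m)-\sigma(l',m')=\sum_{j=l}^{l'-1}(w_{m,j}-w_{m',j})\le0 .
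\]
All slacks are nonnegative, so the claim follows.

\smallskip
\emph{(T2) If $[l,m]$ is tight, then $\Delta_m(c)=0$ for $z_{l-1}\le c\le z_l$. The converse holds if $z_{l-1}<z_l$.}
For such $c$, tightness gives $\sum_{i\le m}(z_i-c)_+=\sum_{j=l}^m(w_{m,j}-c)\le F_m(c)$. For the converse, comparing slopes on $(z_{l-1},z_l)$ gives $\nu_m=m-l+1$ there. Thus $\Delta_m=\sigma(l,m)$ on that interval.

\smallskip
\emph{(T3) Let $[m_0+1,m_1]$ be a run. If $\Delta_m(c)=0$ for one $m$ with $m_0<m<m_1$, then $\Delta_m(c)=0$ for all $m_0\le m\le m_1$.}
On this range, $\sum_{i\le m}(z_i-c)_+$ is affine in $m$, and $F_m(c)$ is convex in $m$. So $\Delta_m(c)$ is a nonnegative concave sequence with an interior zero.

\smallskip
By (T1), each index $i$ lies in a smallest tight interval $T_i$.

\emph{(T4) Let $i$ be the first index of a run, and let $j\in T_i\setminus\{i\}$ be the last index of a run. Then $D(z_j)\ge D(z_i)$, and $z_i=z_j>\theta$ is impossible.}
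Let $h$ have $h_i=-1$, $h_j=1$, and all other entries zero. For small $\tau>0$, the vector $z+\tau h$ is sorted. It lies in $\cP$, because every tight interval containing $i$ contains $j$. Minimality gives $D(z_j)\ge D(z_i)$. If $z_i=z_j>\theta$, the first derivative along $h$ vanishes and~\eqref{eq:second} is negative, which contradicts minimality.

\smallskip
We now show that
\begin{equation}\label{eq:level}
\text{for every $g>0$, the set $\{i:D(z_i)>g\}$ is a tight interval.}
\end{equation}
Assume the set is nonempty. By unimodality it is an interval $[l,m]$, and it is a union of runs. Let $m^*\in[l-1,m]$ be the largest index such that $[l,m^*]$ is tight and is a union of runs. Suppose $m^*<m$, and put $i=m^*+1$.

By (T4), $T_i$ contains neither $l-1$ nor the last index of the run that starts at $m+1$, when these exist. By (T1), $[l,m^*]\cup T_i$ is a tight interval $[l,j]$ with $j>m^*$. If $j$ ends a run, then $j\le m$, which contradicts the choice of $m^*$.

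So $m_0<j<m_1$ for a run $[m_0+1,m_1]$, where either $m_1\le m$ or $m_0=m$. Since $z_{l-1}<z_l$, facts (T2) and (T3) show that $[l,m_0]$ and $[l,m_1]$ are both tight. In either case this contradicts the choice of $m^*$. This proves~\eqref{eq:level}.

\medskip
\noindent\textbf{Step 5: The minimizer is a staircase spectrum.}
Let $n_0=\#\{i\ge1:z_i\le\theta\}$. Put $c_m=\theta$ for $0\le m\le n_0$. For $n_0<m\le n$, let $c_m<\theta$ be the solution of $D(c_m)=D(z_m)$. This sequence is nonincreasing. We claim that
\begin{equation}\label{eq:vanish}
\Delta_m(c)=0\qquad\text{for } n_0\le m\le n \text{ and } c_{m+1}\le c\le c_m .
\end{equation}

First suppose $c_{m+1}<c_m$. For $c$ strictly between them,
\[
\{i:D(z_i)>D(c)\}=\{i\le m:z_i>c\}.
\]
If this set is nonempty, then~\eqref{eq:level} and (T2) give $\Delta_m(c)=0$. If it is empty, then $0\le\Delta_m(c)=-F_m(c)\le0$. Continuity covers the endpoints.

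Now suppose $c_{m+1}=c_m=c$. Then $m$ and $m+1$ lie in one run $[m_0+1,m_1]$, whose value exceeds $\theta$. Let $l$ be the first index with $z_l\ge c$, and let $l'$ be the first with $z_{l'}>c$. By~\eqref{eq:level}, the intervals
\[
[l,m_1]=\{i:D(z_i)\ge D(c)\},\qquad [l',m_0]=\{i:D(z_i)>D(c)\}
\]
are tight. By (T4), $T_{m_0+1}\subseteq[l,m_1-1]$. So $[l',m_0]\cup T_{m_0+1}$ is a tight interval $[l'',j]$ with $l\le l''\le l'$ and $m_0<j<m_1$. Since $z_{l''-1}\le c\le z_{l''}$, fact (T2) gives $\Delta_j(c)=0$. Then (T3) gives $\Delta_m(c)=0$. This proves~\eqref{eq:vanish}.

We can now identify $z$ with $z(\bc)$. For $m\le n_0$ we have $w_{m,m}\le z_m\le\theta$, so layer $m$ has no block. For $m>n_0$, equation~\eqref{eq:vanish} gives $\Delta_m(c_m)=\Delta_{m-1}(c_m)=0$. Subtracting yields $z_m=u_m(c_m)$. Since $z_m>c_m$, layer $m$ has a block, and its top entry is $z_m$. All other entries of $z(\bc)$ are at most $\theta$. So $z$ and $z(\bc)$ have the same entries above $\theta$.

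Let $c<\theta$, and choose $m\ge n_0$ with $c_{m+1}\le c<c_m$. Taking right derivatives in~\eqref{eq:vanish} shows that $z$ has $\nu_m(c)+n-m$ entries above $c$. In $z(\bc)$, the entries above $c$ are counted as follows:
\begin{itemize}
\item each layer $j<m$ contributes all of its $\nu_j(c_{j+1})-\nu_{j-1}(c_j)$ entries;
\item layer $m$, if $m\ge1$, contributes $\nu_m(c)-\nu_{m-1}(c_m)$ entries;
\item each layer $j>m$ contributes only $u_j(c_j)$.
\end{itemize}
The total is again $\nu_m(c)+n-m$. Hence $z=z(\bc)$.

\medskip
\noindent\textbf{Step 6: At most one threshold is free.}
Call $m$ \emph{free} if $c_m\notin\cS$ and $b_m(c_m)\ge2$. A free index exceeds $n_0$. Suppose there are at least two, and let $m<m'$ be the first and the last. Choose $\kappa_m>0>\kappa_{m'}$ such that
\begin{equation}\label{eq:balance}
\sum_{j\in\{m,m'\}}D(z_j)(b_j-1)\kappa_j\,(e^{c_j}-e^{z_j})=0,\qquad b_j=b_j(c_j).
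\end{equation}

Add $\tau\kappa_m$ to $c_m$ and to all earlier thresholds equal to it. Add $\tau\kappa_{m'}$ to $c_{m'}$ and to all later thresholds equal to it. For small $\tau>0$, the sequence remains nonincreasing and no moving threshold meets $\cS$. The moving indices other than $m$ and $m'$ have $b_j\le1$, so they do not affect the spectrum.

The new spectrum is therefore $z+\tau h$, where $h$ is supported on two blocks. In block $j\in\{m,m'\}$, the vector $h$ equals $\kappa_j$ on the $b_j-1$ copies of $c_j$, and it equals $-(b_j-1)\kappa_j$ on the entry $z_j$. By Steps 1 and 2, this spectrum lies in $\cP$ after sorting.

Since $D(c_j)=D(z_j)$, we have $\sum_iD(z_i)h_i=0$. By~\eqref{eq:balance}, also $\sum_iD(z_i)e^{z_i}h_i=0$. So the first derivative of $\Gamma$ along $h$ vanishes, and by~\eqref{eq:second} the second derivative is
\[
\sum_{j\in\{m,m'\}}D(z_j)(b_j-1)\kappa_j^2\Bigl[(1-\gamma e^{c_j})-(b_j-1)(\gamma e^{z_j}-1)\Bigr].
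\]
The equation $D(c_j)=D(z_j)$ says that the numbers $\gamma e^{c_j}<1<\gamma e^{z_j}$ have logarithmic mean $1$. Their arithmetic mean is then larger than $1$. Each bracket is thus at most $2-\gamma e^{c_j}-\gamma e^{z_j}<0$. This contradicts the minimality of $z$.

So there is at most one free index. Clip all thresholds as in Step 2. Round those before the free index up to $\cS$, and round those after it down to $\cS$. If no index is free, round all of them up. The resulting sequence lies in $\mathcal C$, and by Lemma~\ref{lem:anti}(c) it has the same staircase spectrum. \qed

\section{Proof of Proposition~\ref{prop:algo}}\label{app:algo}

Fix $\eta\in(0,1)$. We obtain error $O(\sqrt\eta)$, which suffices. Raising all eigenvalues to at least $\eta$ changes $J_{\min}$ by at most $2\eta$. So assume $k=0$ and $\cS\subset[2\log\eta,0]$. All levels $e^{z_i}$ then lie in $(0,1]$.

\emph{Discretization.} Restrict the thresholds to $\cS$ and the multiples of $\eta/N$ in $[2\log\eta,0]$. Take an optimal $\bc\in\mathcal C$ and round its exceptional coordinate down to this grid. By Lemma~\ref{lem:anti}(c), each level moves by at most $\eta$, so $\Gamma(z(\bc))\le J_{\min}+\eta$.

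Restrict $\gamma$ to the multiples of $\eta$ in $[0,\bar\gamma]$, where $\bar\gamma=\eta\lceil\eta^{-2}\log N\rceil$. Round the optimal inverse temperature of $z(\bc)$, which may be infinite, down to this grid. The entropy remains at least $s$. The energy rises by at most $\eta$, because its $\gamma$-derivative has modulus at most $1$, and at $\bar\gamma$ it is within $(\log N)/\bar\gamma\le\eta$ of the least level.

For an integer $0\le q\le\bar\gamma+1$, put
\[
Z=\sum_i\exp(q-\gamma e^{z_i}),\qquad U=\sum_ie^{z_i}\exp(q-\gamma e^{z_i}).
\]
The Gibbs energy is $U/Z$, and the entropy is $\log Z-q+\gamma U/Z$. For our rounded candidate, the choice $q=\lceil\gamma\min_ie^{z_i}\rceil$ gives $1\le Z\le3N$.

\emph{Dynamic program.} For each $(\gamma,q)$, process the layers in order. Layer $m$ makes nonnegative contributions to $Z$ and $U$ that depend only on $(c_m,c_{m+1})$. Round each contribution down to a multiple of $\zeta/N$, where $\zeta=\eta^2/(8+8\bar\gamma)$. Store the reachable triples formed by $c_{m+1}$ and the two rounded partial sums. Discard a triple if its rounded $Z$ exceeds $3N$. There are polynomially many triples.

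At the end, keep the triples with rounded $Z\ge\frac12$. Both sums have error at most $\zeta$, and $U\le Z$. So the estimated energy and entropy have error at most $4(1+\bar\gamma)\zeta=\eta^2/2$. Output the least estimated energy among the triples with estimated entropy at least $s-\eta^2/2$.

Our candidate survives, so the output is at most $J_{\min}+3\eta$. Every survivor comes from a distribution of entropy at least $s-\eta^2$ on a staircase spectrum, and that spectrum lies in $\Horn(x,y)$. By Lemma~\ref{lem:cont} and Theorem~\ref{thm:horn}, the output is at least $J_{\min}-2\sqrt\eta-\eta$. \qed

\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

Monotonicity holds because $\bH_s$ shrinks as $s$ grows. Both energies are Lipschitz in $\cK_\phi$. They are continuous in $s$ by~\eqref{eq:jmax}, Theorem~\ref{thm:horn} and Lemma~\ref{lem:cont}. Hence $e^{-\eps^\star(s)}=\min_\phi J_{\min}/J_{\max}$ is continuous.

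\emph{Parts (i) and (ii).} Suppose $k_A+k_B\ge1$, so that $\eps_A+\eps_B=\infty$. By Theorem~\ref{thm:horn}, $J_{\min}(\cK_\phi,s)=0$ if and only if $k\ge1$ and $s\le\log k$. The maximum in~\eqref{eq:budget} is attained, so $\eps^\star(s)=\infty$ if and only if $s\le s_0$.

Suppose $k_A=k_B=0$. Each extreme eigenspace of $\cK_\phi$ is the tensor product of the corresponding local eigenspaces. The largest entanglement entropy in such a product is the logarithm of the smaller dimension. Therefore
\begin{equation}\label{eq:flat}
R(\cK_\phi,s)\le\frac{\alpha_N\beta_N}{\alpha_1\beta_1},\quad\text{with equality if and only if } s\le\log\min\{d(\cK_a),d(\cK_b)\}.
\end{equation}
Since the maximum over $\phi$ is attained, $\eps^\star(s)\le\eps_A+\eps_B$, with equality if and only if $s\le s_0$.

\emph{Part (iii).} Let $\phi$ be optimal at $s_2$. Then
\[
R(\cK_\phi,s_2)\le R(\cK_\phi,s_1)\le e^{\eps^\star(s_1)}=R(\cK_\phi,s_2)<\infty .
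\]
So each privacy energy takes the same value at $s_1$ and $s_2$. An optimizer in $\bH_{s_2}$ lies in the interior of $\bH_{s_1}$, and hence is a local extremum of the Rayleigh quotient. Local minima and maxima of a Rayleigh quotient are global.

Thus $J_{\min}=\alpha_1\beta_1>0$ and $J_{\max}=\alpha_N\beta_N$ at $s_2$. Both local observables are invertible, so~\eqref{eq:flat} applies. It gives $s_2\le\log d$, where $d=\min\{d(\cK_a),d(\cK_b)\}$. The ratio for $\phi$ is constant up to $\log d$, so $\eps^\star$ is constant on $[s_1,\log d]$.

If $d>N/2$, then $\cK_a$ and $\cK_b$ are scalar, so $\eps^\star(s_1)=0$. Every energy is then constant on $\bH_{s_1}$, which has nonempty interior. So every $\cK_\phi$ is scalar and $\eps^\star\equiv0$. This was excluded. \qed

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

\noindent\textbf{Step 1: Two-level spectra.}
If $r_B=1$, then $\Horn(x,y)$ is a single point and the formula is immediate. Otherwise put $\xi=\log r_A\ge\eta=\log r_B>0$. Counting the entries of $W_m$ gives
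\[
\nu_m(c)=\begin{cases}
m-\bigl(\min\{m,i,j,i+j-m\}\bigr)_+,&0\le c<\eta,\\
(m-i)_+,&\eta\le c<\xi,\\
(m-i-j)_+,&\xi\le c<\xi+\eta .
\end{cases}
\]
Hence $b_m(c)\le1$, except that $b_m(c)=2$ when $0\le c<\eta$ and $\max\{i,j\}<m\le\min\{i+j,N\}$. There are $g_{ij}$ such indices $m$. For each of them $u_m(0)=x_m+y_m=\xi+\eta$, so~\eqref{eq:psi} gives
\[
\Psi^f_m(c)-\Psi^f_m(0)=f(c)+f(\xi+\eta-c)-f(0)-f(\xi+\eta)\qquad(0\le c\le\eta).
\]
For these $m$, the function $\Psi^f_m$ is constant on $[\eta,\infty)$. For all other $m$, it is constant everywhere.

The zero thresholds give the aligned spectrum $\mu^{ij}(0)$. A sequence in $\mathcal C$ has at most one coordinate in $(0,\eta)$. So the spectra $e^{z(\bc)}$ with $\bc\in\mathcal C$ are exactly the vectors $\mu^{ij}(t)$. Theorem~\ref{thm:exact} gives the formula for $J_{\min}$.

\medskip
\noindent\textbf{Step 2: The upper bound.}
After scaling, the spectrum of $\cK_a$ lies in the cube $[1,r_A]^N$. It is a convex combination of the vertices of this cube. The two constant vertices are positive multiples of the sum of the cyclic shifts of any other vertex. So $\cK_a$ is a positive combination of operators with two-level spectra and $1\le i\le N-1$. The same holds for $\cK_b$. Now~\eqref{eq:comp} follows from~\eqref{eq:budget}, \eqref{eq:jmax}, \eqref{eq:quasi} and Step 1.

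\medskip
\noindent\textbf{Step 3: Sharpness.}
Let $(i,j)$ attain the maximum in~\eqref{eq:comp}. Let $A_1,\dots,A_N$ be the diagonal matrices given by the cyclic shifts of the corresponding $\alpha$. Their sum is $(\Tr A_1)I$, so
\[
\cE_A(\rho)=\sum_{l=1}^N\frac{\Tr(A_l\rho)}{\Tr A_1}\ket l\!\bra l
\]
is a channel. It is $(\log r_A)$-QLDP, because $I\preceq A_l\preceq r_AI$. Define $\cE_B$ from $\beta$ in the same way. The choice $\phi_a=\phi_b=\ket1$ attains the right side of~\eqref{eq:comp}.

For $N=2$, the only choice is $i=j=1$. Vectors attaining $\eps_A$ and $\eps_B$ give spectra proportional to $(1,r_A)$ and $(1,r_B)$. So equality holds for every such pair of channels. \qed

\end{document}
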